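# Generically Exact Semidefinite Relaxations of Compact Semialgebraic Convex Sets, with a Dimension-Free Exponent

Claude

*Autonomous unpublished manuscript*

A compact convex semialgebraic set $F\subset\mathbf R^n$ need not be semidefinite representable. We show that it nonetheless has a semidefinite relaxation of size at most $C\varepsilon^{-1/2}\log^{5n}(1/\varepsilon)$ that returns the exact optimal value and optimal solution for all but a fraction $\varepsilon$ of linear objectives. The constant $C$ depends on $F$, but the exponent $1/2$ depends on neither dimension nor degree, and $F$ may have arbitrary singularities. Consequently, $F$ has a fixed hierarchy of relaxations in which the first level that is exact for a uniformly random objective has finite expected size. The same holds for polynomial objectives of fixed degree with Gaussian coefficients on any compact semialgebraic set. These are existence results, with real coefficients allowed in the relaxations.

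*Key words:* semidefinite representation; Helton–Nie conjecture; generic; partial smoothness; sums of squares; semialgebraic

*MSC2020 subject classification:* Primary: 90C22; secondary: 14P10, 52A27, 90C31

## 1. Introduction.

Much of the reach of convex optimization comes from reformulation. A feasible region is written as a projection of the solution set of a linear matrix inequality, and every linear objective can then be handled by semidefinite programming. A region that admits such a description is convex and semialgebraic. Nemirovski [15] asked about the converse, and Helton and Nie [9] conjectured that it holds, having proved it under curvature assumptions [9, 10].

Bolte, Daniilidis, and Lewis [4] studied convex semialgebraic regions without reference to any description. They proved that over a fixed compact region of this kind, almost every linear objective has a unique, nondegenerate maximizer, with quadratic decay and an active manifold. They also observed that it was unclear whether their setting was really more general than semidefinite programming. Scheiderer [19] later showed that it is, by disproving the Helton–Nie conjecture.

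The two results suggest a question: how much more general is semialgebraic programming *for a typical objective*? Call a relaxation $G\supset F$ *exact* for an objective if that objective has the same, unique, maximizer over $G$ and over $F$. We cannot ask for one bounded semidefinite relaxation that is exact almost everywhere, because continuity of support functions would force $G=F$. What is at issue is the trade-off between the size of a relaxation and the fraction $\varepsilon$ of objectives on which it fails.

A natural approach is to cover the good objectives by small balls, and to seek a local representation for each. The balls must shrink near the exceptional objectives, which may fill a hypersurface. Their number is then a power of $1/\varepsilon$ whose exponent grows with the dimension, and perhaps with the severity of the singularities.

Our main result is that this growth is avoidable. For every fixed nonempty compact convex semialgebraic set $F\subset\mathbf R^n$, a semidefinite relaxation of size at most
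$$C\,\varepsilon^{-1/2}\log^{5n}(1/\varepsilon)$$
is exact for all but a fraction $\varepsilon$ of objectives, where $C$ depends only on $F$. Because the exponent is less than one, an average-case form of the Helton–Nie conjecture follows. There is a hierarchy of relaxations, chosen before the objective, whose first exact level has *finite expected size* for a uniformly random objective.

The closest earlier work concerns particular relaxations of particular presentations. Nie [16] proved that Lasserre's hierarchy [12] terminates finitely under an archimedean assumption and the classical optimality conditions. Those conditions hold when the constraints as well as the objective are generic, and the argument does not bound the level needed. Cifuentes et al. [5] describe the objectives for which the basic relaxation of a quadratic program is exact. Known rates for general sets measure error rather than exactness. Blomenhofer et al. [2] show that Schmüdgen-type certificates with error $\eta$ need, in the worst case, degree $\eta^{-1/2}$ up to a logarithmic factor, so the exponent in their matrix size is proportional to the number of variables.

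The proof has three parts. First, the optimality conditions of [4] separate $F$ into compact pieces of active manifolds, where exact certificates are needed, and a remainder, where approximate ones suffice. Second, we cover both by polylogarithmically many analytic charts whose coordinate directions are uniformly transversal. Polylogarithmic analytic coverings go back to Yomdin [21] and Binyamini and Novikov [1]; we obtain transversality from the regular projections of Mostowski [14] and Parusiński [17]. Third, on each chart we decompose the slack of the objective into squares, by a weighted version of the stopping-time argument of Fefferman and Phong [6]. (Sums of squares of smooth functions also underlie the optimization method of Rudi et al. [18].) The new estimate is that this decomposition calls for a box of volume $V$ only with probability about $V^2$. A single relaxation can therefore afford to contain every box that is likely to be used, and this accounts for the exponent $1/2$.

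Our conclusions have limits. We fix $F$ and let $\varepsilon$ tend to zero, and claim nothing about efficiency as the dimension grows, a regime with strong worst-case lower bounds (Kothari and Lin [11]). We allow real coefficients and do not estimate the cost of constructing the relaxation. Nor do we claim that $1/2$ is the best exponent.

## 2. Preliminary results.

**Notation.** The closed Euclidean unit ball is $B$, and $\mathbf S^r_+$ is the cone of real positive semidefinite matrices of order $r$. The support function of a set $Z$ is $\sigma_Z$. Throughout, $F\subset\mathbf R^n$ is a nonempty compact convex semialgebraic set, with normal cones $N_F(x)$ and *slack functions*
$$s_c(x)=\sigma_F(c)-\langle c,x\rangle .$$
Probabilities refer to a vector $c$ uniformly distributed in $B$. The parameters $\delta,\varepsilon,\eta$ lie in $(0,1/3]$. The letter $C$ denotes constants that may change from line to line, but never depend on these parameters or on $c$.

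We use standard facts from semialgebraic geometry (Bochnak et al. [3]). These include stratification, the existence of semialgebraic selections, and the fact that a positive semialgebraic function of $\lambda>0$ exceeds some fixed power of $\lambda$ for small $\lambda$. The *complexity* of a semialgebraic set is a bound on the number and degrees of the polynomials in a description. By quantifier elimination, a fixed first-order construction applied to sets of bounded complexity yields sets of bounded complexity.

A *spectrahedral shadow of size $r$* is a set of the form
$$\{x\in\mathbf R^n:\ (x,X)\in\mathcal L\text{ for some }X\in\mathbf S^r_+\},$$
where $\mathcal L$ is an affine subspace. We construct such sets by the factorization method of Gouveia et al. [7].

**Definition 2.1.** A *certificate of size $r$* on a set $Z$ is any map $A\colon Z\to\mathbf S^r_+$. It *certifies* the functions $x\mapsto\operatorname{tr}(A(x)Y)$ with $Y\in\mathbf S^r_+$.

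The certified functions form a convex cone. All our certificates will certify the constant $1$.

**Lemma 2.1 (Calculus of Certificates).** *Let $A$ be a certificate of size $r$ on $Z\subset\mathbf R^n$.*

(i) *If $A'$ is a certificate of size $r'$ on $Z'$, then a certificate of size $r+r'$ on $Z\cup Z'$ certifies every function whose restrictions are certified by $A$ and $A'$.*

(ii) *For $\eta>0$, a certificate of size $r+2n$ on $Z+\eta[-1,1]^n$ certifies $t+\eta\sum_i|c_i|-\langle c,\cdot\rangle$ whenever $A$ certifies $t-\langle c,\cdot\rangle$.*

(iii) *A certificate of size $r$ on $\operatorname{conv}Z$ certifies all the affine functions that $A$ certifies. These functions are all nonnegative on a single spectrahedral shadow of size $r$ containing $\operatorname{conv}Z$.*

**Proof.** For (i), use $A\oplus0$ on $Z$ and $0\oplus A'$ on $Z'\setminus Z$. For (ii), fix a decomposition $x=z+y$ of each point, and append the diagonal entries $\eta\pm y_i$ to $A(z)$. For (iii), write each point as a convex combination of points of $Z$, and take the same combination of the values of $A$. Finally, let $\mathcal L$ be the affine hull of the graph of $A$. An identity $t-\langle c,x\rangle=\operatorname{tr}(XY)$ on that graph persists on $\mathcal L$. □

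We need the generic optimality conditions in the following form.

**Theorem 2.1 (Bolte et al. [4, Theorem 5.1]).** *There is a dense open semialgebraic set $\Omega\subset\mathbf R^n$ such that each $c\in\Omega$ has a unique maximizer $x_c$ over $F$, with the following properties.*

(i) $c\in\operatorname{ri}N_F(x_c)$.

(ii) *For some $q>0$, we have $s_c(x)\ge q|x-x_c|^2$ for all $x\in F$.*

(iii) *$F$ is partly smooth at $x_c$ relative to a manifold $\mathcal M_c\subset F$.*

We use partial smoothness through two properties. The first is part of its definition: $N_F$ is inner semicontinuous at $x_c$ along $\mathcal M_c$. The second is *identification* (Wright [20], Lewis [13], Hare and Lewis [8]): if points $z_j\in F$ converge to $x_c$, and normals $b_j\in N_F(z_j)$ converge to a point of $\operatorname{ri}N_F(x_c)$, then $z_j\in\mathcal M_c$ for all large $j$.

For a compact set $K\subset\Omega$ and a number $\tau>0$, define the compact sets
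$$X(K)=\{x_c:c\in K\},\qquad F(K,\tau)=\{x\in F:\ s_c(x)\ge\tau\text{ for all }c\in K\}.$$

**Proposition 2.1 (Splitting).** *Let $K,K'\subset\Omega$ be compact, with $K\subset\operatorname{int}K'$. Then, for all small $\tau>0$,*
$$F\subset\operatorname{conv}\Big(X(K')\cup\big(F(K,\tau)+\tfrac\tau2B\big)\Big).\tag{1}$$

**Proof.** We may assume that $K$ is nonempty. Suppose that (1) fails for a sequence $\tau_j\downarrow0$. Separation gives unit vectors $b_j$, with maximizers $z_j\in F$, such that $z_j\notin X(K')$ and
$$\langle b_j,x\rangle<\langle b_j,z_j\rangle-\tau_j/2\quad\text{for all }x\in F(K,\tau_j).\tag{2}$$
In particular $z_j\notin F(K,\tau_j)$, so $s_{c_j}(z_j)<\tau_j$ for some $c_j\in K$. Along a subsequence, $c_j\to c\in K$ and $b_j\to b$. Then $z_j\to x_c$, and $b$ lies in the cone $N=N_F(x_c)$.

If $z_j\in\mathcal M_c$ infinitely often, inner semicontinuity gives normals at these points converging to $c$. These normals eventually lie in $K'$, contradicting $z_j\notin X(K')$. Identification therefore shows that $b\notin\operatorname{ri}N$.

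Hence some vector $d$ in the polar of $N$ is orthogonal to $b$ and has negative inner product with every point of $\operatorname{ri}N$. The compact set $K\cap N$ lies in $\operatorname{ri}N$, so after scaling we may assume that $\langle c',d\rangle\le-2$ for all $c'\in K\cap N$.

The polar of $N$ is the closure of $\mathbf R_+(F-x_c)$. For fixed $y\in F$ and $\lambda>0$, the point $z_j+\tau_j\lambda(y-z_j)$ lies in $F$ for large $j$. A diagonal argument thus gives points
$$y_j=z_j+\tau_jd+o(\tau_j)\in F.$$
Since $\langle b_j,y_j-z_j\rangle=o(\tau_j)$, inequality (2) shows that $y_j\notin F(K,\tau_j)$ for large $j$. Choose $c_j'\in K$ with $s_{c_j'}(y_j)<\tau_j$. Every cluster point of these vectors lies in $K\cap N$, so
$$s_{c_j'}(y_j)\ge-\langle c_j',y_j-z_j\rangle\ge(2-o(1))\tau_j,$$
a contradiction. □

## 3. Semialgebraic sets and charts.

We write $I_R=[-R,R]^k$, and $D_R$ for the closed polydisc of radius $R$ about the origin in $\mathbf C^k$. A function is *real holomorphic* on $D_R$ if it is holomorphic near $D_R$ and real at real points.

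We denote by $\|f\|$ the sum of the absolute values of the Taylor coefficients of $f$ at the origin. This norm is submultiplicative and bounds $|f|$ on $D_1$. If $|f|\le1$ on $D_2$, then Cauchy's estimates give $\|f\|\le2^k$. They also show, for $\kappa\in(0,1/3]$, that a Taylor polynomial of degree at most $C\log(1/\kappa)$ approximates $f$ and its first derivatives to within $\kappa$ in this norm.

**Definition 3.1.** A $k$-dimensional *$\delta$-chart* in $\mathbf R^n$, with constant $C_0$, is a real holomorphic map $\varphi\colon D_4\to\mathbf C^n$ with $|\varphi|\le C_0$, together with *weights* $a_1,\dots,a_k\in[\delta/C_0,C_0]$, such that
$$|\partial_i\varphi|\le a_i\ \text{ on }D_4,\qquad C_0|\varphi(u)-\varphi(v)|\ge\sum_ia_i|u_i-v_i|\ \text{ for }u,v\in I_4.\tag{3}$$
Its *core* is $\varphi(I_1)$. The chart is *polynomial* if its components are polynomials of degree at most $C_0\log(1/\delta)$. It is *algebraic* if each component satisfies
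$$R_l(u,\varphi_l(u))=0\quad\text{and}\quad|\partial_yR_l(u,\varphi_l(u))|\ge\delta/C_0\quad\text{on }D_4,\tag{4}$$
for a real polynomial $R_l(u,y)$ with $\|R_l\|\le C_0$, of degree at most $C_0$ in $y$ and at most $C_0\log(1/\delta)$ in $u$.

Polynomial charts are algebraic, with a larger constant. The weights may have very different sizes, so a single core can be a long, thin, curved shell.

Call a holomorphic function on a polydisc *steady* if it has no zeros and $\sup|f|\le C\inf|f|$.

**Lemma 3.1 (Steady Roots).** *Suppose that a holomorphic function $f$ on a polydisc satisfies $\sum_{j=0}^db_jf^j=0$, where each $b_j$ is steady or identically zero, and not all are zero. Then $f$ is identically zero or steady, with a constant depending only on $d$ and the constants of the $b_j$.*

**Proof.** If $f$ is not identically zero, we can cancel a power of $f$ and assume that $b_0$ is steady. Then $f$ has no zeros. At each point, the largest term in the sum is at most $d$ times the second largest in modulus. Hence $\log|f|$ takes its values in a union of at most $d^2$ intervals of bounded length. Its range is connected, and so has bounded length. □

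**Proposition 3.1 (Covering by Charts).** *Let $P$ be a nonzero real polynomial on $\mathbf R^k$. There is a nonnegative semialgebraic function $\rho$ on the unit ball of $\mathbf R^k$ with the following properties, for every $\delta$.*

(i) $\operatorname{vol}\{\rho<\delta\}\le C\delta$.

(ii) *The set $\{\rho\ge\delta\}$ is covered by the cores of at most $C\log^k(1/\delta)$ polynomial $\delta$-charts $\varphi$ of dimension $k$, such that $Q\circ\varphi$ is steady on $D_4$ for every factor $Q$ of $P$.*

*All the constants depend only on $k$ and the degree of $P$.*

**Proof.** We use induction on $k$, taking $\rho=1$ when $k=0$. Products of steady functions are steady, so we may replace $P$ by the squarefree part of $(1+|x|^2)P$. Let $d$ be its degree.

*Step 1.* **Regular directions.** We claim that there are a finite set $\Xi\subset\mathbf R^k\setminus\{0\}$ and a constant $C_1$, depending only on $k$ and $d$, such that each real $x$ with $P(x)\ne0$ has a *regular* direction $\xi\in\Xi$. By this we mean that $P$ has $d$ simple zeros on the line $x+\mathbf C\xi$, and that
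$$|\nabla P|\le C_1|\partial_\xi P|\quad\text{at each of them.}\tag{5}$$

Write $P(x+\lambda\xi)=\sum_j\lambda^jP_j(\xi)$. The polynomial $\sum_j\mu^{d-j}P_j(\xi)$ is the homogenization of $P(x+\cdot)$, so it is squarefree. Its leading coefficient in $\mu$ is the constant $P(x)$. Its discriminant in $\mu$ is therefore a nonzero polynomial in $\xi$.

Normalize this discriminant and the nonzero $P_j$ to have norm one. By compactness, their product has norm at least $1/C$. Take $\Xi=\{1,\dots,d'\}^k$, where $d'$ exceeds a bound on the degree of the product. At some $\xi\in\Xi$, the product, and hence each factor, has modulus at least $1/C$. All the factors are then steady on a polydisc of radius $1/C$ about $\xi$.

On that polydisc, the $d$ roots $\mu$ are distinct, nonzero, and holomorphic. Lemma 3.1 and Cauchy's estimate give $|\nabla\mu(\xi)|\le C|\mu(\xi)|$. Differentiating $P(x+\xi/\mu(\xi))=0$ gives $\nabla P=(\partial_\xi P)\nabla\mu/\mu$ at the corresponding zero. This proves the claim.

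*Step 2.* **The function $\rho$.** Fix a direction $\xi\in\Xi$ that is regular for some point. Use orthonormal coordinates $x=(x',y)$ with $y$ along $\xi$. Up to a constant factor,
$$P(x',y)=\prod_{i=1}^d(y-\zeta_i(x')).$$
The roots $\zeta_i$ are locally holomorphic off the zero set of the discriminant. Their differences, and their derivatives $\partial_l\zeta_i$, are respectively roots of the following nonzero polynomials in $T$:
$$\prod_{i,j}(T-\zeta_i+\zeta_j),\qquad\prod_i\big(T\,\partial_yP(x',\zeta_i)+\partial_lP(x',\zeta_i)\big).$$
By symmetry, the coefficients are real polynomials in $x'$ of bounded degree. Apply the induction hypothesis to the product of the discriminant and all the nonzero coefficients, obtaining a function $\rho_\xi(x')$. Also put
$$r_\xi(x)=\min_i|y-\zeta_i(x')|.$$
The factor $1+|x|^2$ ensures that $r_\xi\le2$ on the unit ball.

Set $\rho(x)=0$ if $P(x)=0$. Otherwise set $\rho(x)=\min\{r_\xi(x),\rho_\xi(x')\}$, where $\xi$ is the first direction in $\Xi$ that is regular for $x$. This function is semialgebraic. Each line in direction $\xi$ meets $\{r_\xi<\delta\}$ in a set of length at most $2d\delta$, so (i) follows from the induction hypothesis.

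*Step 3.* **The charts.** Let $\chi$ be one of the charts supplied by the induction hypothesis. The discriminant has no zeros along $\chi$, so the roots become holomorphic functions $\zeta_i(u')$ on $D_4$. By Lemma 3.1, their differences and their partial derivatives with respect to $x'$ are steady or zero along $\chi$.

Now subdivide: cover $I_1$ by boundedly many cubes $u_0'+I_\lambda$ with centers in $I_1$, and replace $\chi$ by the charts $\chi(u_0'+\lambda\,\cdot)$. For a small constant $\lambda$, all these functions then extend to $D_8$ with the same bounds. Moreover, each difference $\zeta_i-\zeta_j$ varies on $D_4$ by at most $1/100$ of its least modulus.

Consider a point $x$ with $\rho(x)\ge\delta$, its direction $\xi$, and such a chart with $x'=\chi(\bar u')$ and $\bar u'\in I_1$. Let $r=r_\xi(x)$ be attained by the root $\zeta_j$, let $\zeta_{j'}$ be the conjugate root (possibly the same one), and put $\theta=(\zeta_j+\zeta_{j'})/2$. This function is real holomorphic. By (5) and steadiness, $|\partial_i\theta|\le Ca_i$ on $D_8$, where the $a_i$ are the weights of $\chi$. Hence $|\theta|\le C$ there too. A Taylor polynomial $\tilde\theta$ of degree at most $C\log(1/\delta)$ therefore satisfies
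$$|\tilde\theta-\theta|\le\delta/100,\qquad|\partial_i\tilde\theta|\le Ca_i\quad\text{on }D_4.$$

Let $s$ be the power of two in $(r/40,r/20]$, and let $t$ be an integer multiple of $s$ within distance $s$ of $y-\tilde\theta(\bar u')$. Define
$$\varphi(u)=\big(\chi(u'),\ \tilde\theta(u')+t+su_k\big).$$
Its core contains $x$. It satisfies (3), with weights $Ca_1,\dots,Ca_{k-1},s$, because $\chi$ does and
$$s|u_k-v_k|\le|\varphi_k(u)-\varphi_k(v)|+C\sum_{i<k}a_i|u_i-v_i|.$$

At $\bar u'$, both $|\zeta_j-\zeta_i|$ and $|\zeta_{j'}-\zeta_i|$ are at most $2|y-\zeta_i|$. Hence, on $D_4$, the function $\varphi_k(u)-\zeta_i(u')$ differs from the number $y-\zeta_i(\bar u')$ by at most
$$5s+\frac{\delta}{50}+\frac{|y-\zeta_i(\bar u')|}{50}<\frac{|y-\zeta_i(\bar u')|}2.$$
So these $d$ functions are steady. Along $\varphi$, every factor of $P$ is a constant times a product of some of them.

Finally, $\varphi$ is determined by $\xi,\chi,j,s$, and the bounded integer $t/s$. There are at most $C\log(1/\delta)$ choices of $s$, which proves (ii). □

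**Corollary 3.1.** *Every semialgebraic set $S\subset B$ in $\mathbf R^n$ carries a strictly positive semialgebraic function $\rho$ such that, for every $\delta$, the set $\{\rho\ge\delta\}$ is covered by the cores of at most $C\log^n(1/\delta)$ algebraic $\delta$-charts $\varphi$ with $\varphi(I_4)\subset S$. Here the constants depend on $S$.*

**Proof.** We use induction on $k=\dim S$, finite sets being trivial. Stratify $S$, and subdivide according to a largest coordinate minor of the tangent space. Apart from a set of smaller dimension, $S$ becomes a finite disjoint union of graphs $\{(w,h(w)):w\in U\}$, each after a permutation of coordinates. Here $U\subset\mathbf R^k$ is open, connected, and semialgebraic, and $h$ is analytic and semialgebraic with bounded derivative. We treat one graph.

Each component $h_l$ satisfies an irreducible polynomial equation $R_l(w,h_l(w))=0$. Each derivative $\partial_ih_l$ also satisfies a nonzero polynomial equation. Let $P(w)$ be the product of the nonzero coefficients of all these equations, the resultants of $R_l$ and $\partial_yR_l$, and a nonzero polynomial vanishing on the boundary of $U$.

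Proposition 3.1 provides a function $\rho_P$. Define $\rho(w,h(w))=\min\{\rho_P(w),|P(w)|\}$ wherever this number is positive. The remaining points form a set of dimension less than $k$, to which the induction hypothesis applies.

Let $\psi$ be a chart from Proposition 3.1 whose core contains a point $w\in U$ with $|P(w)|\ge\delta$. Then $|P\circ\psi|\ge\delta/C$ on $D_4$. In particular $\psi(I_4)\subset U$, and, since $\psi$ is bounded, each resultant has modulus at least $\delta/C$ along $\psi$. The roots of $R_l(\psi(u),\cdot)$ are therefore simple, so $h\circ\psi$ and the functions $(\partial_ih_l)\circ\psi$ extend holomorphically to $D_4$. The latter are bounded, by Lemma 3.1. Thus $\varphi=(\psi,h\circ\psi)$ is a $\delta$-chart.

Each resultant lies in the ideal generated by $R_l$ and $\partial_yR_l$, so $|\partial_yR_l|\ge\delta/C$ along $\varphi$. The polynomials $R_l(\psi(u),y)$ now show that $\varphi$ is algebraic. □

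## 4. Sums of squares.

A *dyadic interval* is one obtained from $[-1,1]$ by repeated bisection, with each midpoint assigned to the right half. A *dyadic box* is a product of dyadic intervals. If it has center $u_Q$ and half-widths $w_i$, its *box coordinates* $v$ are given by $u_i=(u_Q)_i+w_iv_i$.

The following lemma is the heart of the paper. Its scheme of subdividing and then eliminating a variable comes from Fefferman and Phong [6]. We add the weights and the lower bound on the volumes of the boxes.

**Lemma 4.1 (Decomposition on Large Boxes).** *For each $k$ there is a constant $b_k\in(0,1]$ with the following property. Let $g$ be real holomorphic on $D_4\subset\mathbf C^k$ and nonnegative on $I_4$, with $|\partial_ig|\le a_i$ on $D_4$ for numbers $a_i>0$. Suppose, for some $\Lambda\ge1$, that*
$$\operatorname{vol}\{u\in I_4:\ |\partial_ig(u)|\le a_i\gamma_i\text{ for all }i\}\le\Lambda\gamma_1\cdots\gamma_k\tag{6}$$
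*whenever all $\gamma_i\ge b_k\Lambda^{-2k}$. Then $I_1$ has a partition into dyadic boxes, each of volume at least $b_k\Lambda^{-1/2}$, such that in the coordinates of each box*
$$g=h_0^2+\dots+h_k^2,$$
*where the $h_j$ are real holomorphic on $D_2$ and $|h_j|^2\le2\sup_{D_4}|g|$.*

**Proof.** We use induction on $k$. The case $k=0$ is trivial, a point having volume one. All constants below depend only on $k$, and $b_k$ is chosen last.

*Step 1.* **Subdivision.** For $m>0$, let $w_i$ be the largest power of two not exceeding $\min\{1,(m/a_i)^{1/4}\}$, and put $W=\prod_iw_i$. A *box of level $m$* is a dyadic box with these half-widths. On such a box, let $G$ denote $g/m$, written in box coordinates.

A fourth derivative of $g$ is bounded on $D_3$ by $Ca_i$, for each variable $i$ that it involves. By the choice of the $w_i$, the fourth derivatives of $G$ are bounded on $D_3$ by a constant. So $G$ differs on $D_3$ by at most a constant from its cubic Taylor polynomial at any point of $I_1$.

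It follows that, for some constant $K$,
$$\sup_{I_1}G>K\ \Longrightarrow\ \max\{G(v),\partial_1^2G(v),\dots,\partial_k^2G(v)\}\ge1\quad\text{for all }v\in I_1.\tag{7}$$
Otherwise, normalizing these Taylor polynomials and passing to a limit would give a nonzero polynomial of degree at most three, nonnegative on $I_2$, whose value and pure second derivatives are nonpositive at some point of $I_1$. At that point its value, gradient, Hessian, and cubic part must vanish in turn, which is impossible.

Begin with a level $m$ so large that $I_1$ is a box of level $m$ and $\sup_{I_1}G\le K$. Whenever a box of level $m$ satisfies $\sup_{I_1}G\le K$, replace it by the boxes of level $m/16$ that it contains. Otherwise call it *terminal*.

On a box that gets replaced, the cubic Taylor polynomial is bounded on $I_1$, and hence $G$ is bounded on $D_3$. The corresponding polydisc of a child lies in that of its parent. So every box that arises satisfies $|G|\le C_2$ on $D_3$. For a constant $C_3\ge1$, we deduce
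$$|\partial_iG|\le A_i:=C_3a_iw_i^4/m\quad\text{on }D_2.\tag{8}$$
This is immediate if $w_i=1$. If $w_i<1$, then $a_iw_i^4/m\ge1/16$, and it follows from Cauchy's estimate.

*Step 2.* **Volume.** In box coordinates, hypothesis (6) gives
$$\operatorname{vol}\{v\in I_2:\ |\partial_iG(v)|\le A_i\Gamma_i\text{ for all }i\}\le C_3^k\,\Lambda W^2\,\Gamma_1\cdots\Gamma_k,\tag{9}$$
provided that $w_i^3\Gamma_i\ge b_k\Lambda^{-2k}$ for all $i$. Taking all $\Gamma_i=1$ and using (8), we obtain
$$W\ge\beta\Lambda^{-1/2},\qquad\text{where }\beta=C_3^{-k/2}.\tag{10}$$
To check the proviso, note that it holds for the initial box. If a box satisfies (10), then its children have $w_i\ge\beta\Lambda^{-1/2}/2$, so it holds for them too when $b_k\le(\beta/2)^3$.

Thus (10) holds for every box that arises. Since $W\to0$ as $m\to0$, the process ends, and the terminal boxes partition $I_1$.

*Step 3.* **Elimination.** Fix a terminal box. Since $|G|\le C_2$ on $D_3$, we can choose three constants in succession, valid at every point $\bar v\in I_1$.

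- Choose $r\in(0,1/2]$ so that $|\partial_i^2G-\partial_i^2G(\bar v)|\le1/4$ on $\bar v+D_r$ for all $i$.
- Using nonnegativity, choose $c_1\in(0,1)$ so that $G(\bar v)\le c_1$ implies $|\nabla G(\bar v)|\le r/8$.
- Choose a power of two $\omega\le r/4$ so that $|G-G(\bar v)|\le c_1/2$ and $|\nabla G-\nabla G(\bar v)|\le r/8$ on $\bar v+D_{4\omega}$.

In box coordinates, partition the terminal box into dyadic cubes of half-width $\omega$. Consider one of them, and translate its center to the origin. If $G(0)>c_1$, then $g$ has a real holomorphic square root on $D_{4\omega}$. We keep this cube, which is large enough by (10).

Otherwise (7) gives, after relabeling, $\partial_k^2G(0)\ge1$. Write $v=(v',v_k)$. For $v'\in D_{4\omega}$ and $|v_k|=r/2$,
$$|\partial_kG(v)-\partial_k^2G(0)v_k|\le r/4+r/8<r/2.$$
By Rouché's theorem, $\partial_kG(v',\cdot)$ has exactly one zero $\psi(v')$ of modulus less than $r/2$, and $\psi$ is real holomorphic. Put $G_1(v')=G(v',\psi(v'))$. For $|v_k|\le r$, Taylor's formula gives
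$$G(v)=G_1(v')+(v_k-\psi(v'))^2\int_0^1(1-s)\,\partial_k^2G\big(v',\psi+s(v_k-\psi)\big)\,ds.\tag{11}$$
The integral has positive real part. Thus $m(G-G_1)$ is the square of a real holomorphic function, and its modulus is at most $2\sup|g|$.

*Step 4.* **Induction.** The function $G_1$ is nonnegative at real points. It satisfies $\partial_iG_1(v')=\partial_iG(v',\psi(v'))$, so $|\partial_iG_1|\le A_i$.

Given $\Gamma_1,\dots,\Gamma_{k-1}$, put $t=\min\{1,\Gamma_1,\dots,\Gamma_{k-1}\}$. Suppose that $v'\in I_{4\omega}$ satisfies $|\partial_iG_1(v')|\le A_i\Gamma_i$ for all $i<k$. By (8) and Cauchy's estimate, every real $v_k$ within $tr/2$ of $\psi(v')$ satisfies
$$|\partial_iG(v)|\le2A_i\Gamma_i\quad(i<k),\qquad|\partial_kG(v)|\le A_kt.$$
Apply (9) and Fubini's theorem, and cancel the factor $t$. We find that $u'\mapsto mG_1(\omega u')$ satisfies (6) in dimension $k-1$, with weights $m\omega A_i$ and with $\Lambda$ replaced by
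$$\Lambda'=C_4\Lambda W^2.$$
We take $C_4\ge\beta^{-2}$, so that $1\le\Lambda'\le C_4\Lambda$. We need this estimate only for $\Gamma_i\ge b_{k-1}(\Lambda')^{-2k+2}$. In that range $w_i^3t\ge\Lambda^{-2k}/C$, so the proviso in (9) holds if $b_k$ is small.

The induction hypothesis now partitions the base of our cube. Take the products of the resulting boxes with the remaining side. By (11), they carry the required decompositions. In the original coordinates, each has volume at least
$$2\omega^kW\,b_{k-1}(\Lambda')^{-1/2}=2\omega^kb_{k-1}C_4^{-1/2}\Lambda^{-1/2}.$$
Choosing $b_k$ small completes the proof. □

The functions $h_j$ vary with $g$ and need not lie in a fixed finite-dimensional space. We will replace them by polynomials. Following an idea familiar from Helton and Nie [10], we then use strict second-order positivity to absorb the error.

**Lemma 4.2 (Absorption).** *Given a map $z\colon Z\to[-1,1]^d$, let $A$ be the certificate with diagonal blocks $(1\pm z^\alpha)(1,z)(1,z)^T$, for $|\alpha|\le N$. If a polynomial $E$ of degree at most $N$ vanishes together with its gradient at $\bar z\in[-1,1]^d$, then $A$ certifies both functions $N^2\|E\|\,|z-\bar z|^2\pm E(z)$.*

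**Proof.** Put $\ell_i=z_i-\bar z_i$. Telescoping each monomial gives $E=\sum_iE_i\ell_i$, with $\sum_i\|E_i\|\le N\|E\|$. Since $E_i(\bar z)=\partial_iE(\bar z)=0$, we can repeat this to get $E=\sum_{i,j}E_{ij}\ell_i\ell_j$, with $\sum_{i,j}\|E_{ij}\|\le N^2\|E\|$. Now apply, monomial by monomial, the identity
$$\tfrac12(\ell_i^2+\ell_j^2)\pm z^\alpha\ell_i\ell_j=\tfrac14(1\pm z^\alpha)(\ell_i+\ell_j)^2+\tfrac14(1\mp z^\alpha)(\ell_i-\ell_j)^2.\qquad\square$$

**Proposition 4.1 (Exact Certificates on Charts).** *Let $\delta\le\varepsilon$ and $L=\log(1/\delta)$. Consider at most $C_0L^n$ algebraic $\delta$-charts in $\mathbf R^n$ with constant $C_0$. The union of their cores has a certificate of size at most $C\varepsilon^{-1/2}L^{5n}$, with diagonal blocks of order at most $CL^n$, that has the following property for all $c$ outside a set of probability at most $\varepsilon$. If $|t|\le2$, and each chart $\varphi$ has a point $u_0\in I_4$ with*
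$$t-\langle c,\varphi(u)\rangle\ge\delta|u-u_0|^2\quad\text{for all }u\in I_4,\tag{12}$$
*then $t-\langle c,\cdot\rangle$ is certified. The constant $C$ depends only on $n$ and $C_0$.*

**Proof.** *Step 1.* **The exceptional objectives.** Put
$$\Lambda=C_1\varepsilon^{-1}L^{2n},\qquad b=\min_{k\le n}b_k,\qquad\gamma_0=b\Lambda^{-2n}.$$
Consider a chart $\varphi$ of dimension $k$. By (3), at each $u\in I_4$ the matrix with columns $\partial_i\varphi(u)/a_i$ has least singular value at least $1/C$. The random vector with components $\langle c,\partial_i\varphi(u)\rangle/a_i$ therefore has density at most $C$. Hence the quantity
$$V(c,\gamma)=\operatorname{vol}\{u\in I_4:\ |\langle c,\partial_i\varphi(u)\rangle|\le a_i\gamma_i\text{ for all }i\}$$
has expectation at most $C\prod_i\gamma_i$.

Call $c$ *good* if $V(c,\gamma)\le6^{-n}\Lambda\prod_i\gamma_i$ for every chart and all powers of two $\gamma_i\in[\gamma_0,1]$. By Markov's inequality, this fails with probability at most $CL^n(\log\Lambda)^n/\Lambda$. For a large constant $C_1$, that probability is at most $\varepsilon$.

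Fix a power $\theta=\delta^{M_1}$, with $M_1\ge1$ constant, such that $16\theta\le a_i\gamma_0$ for all the weights. Suppose that $c$ is good and (12) holds. The function
$$g(u)=t-\langle c,\varphi(u)\rangle-\theta\sum_i(u_i-u_{0i})^2$$
is nonnegative on $I_4$. On $D_4$ it satisfies $|g|\le C$ and $|\partial_ig|\le2a_i$. If $\gamma_i\ge\gamma_0$, then $|\partial_ig|\le2a_i\gamma_i$ implies
$$|\langle c,\partial_i\varphi\rangle|\le a_i\min\{1,3\gamma_i\}.$$
Rounding up to powers of two, we see that $g$ satisfies (6) with weights $2a_i$. So Lemma 4.1 applies to $g$.

*Step 2.* **The certificate.** This step does not involve $c$. Let $\kappa=\delta^M$, where $M$ is a large constant chosen in Step 3. Until then, constants $C$ do not depend on $M$.

Choose Taylor polynomials $T_l$ of $\varphi_l$ and $S_l$ of $1/\partial_yR_l(u,\varphi_l(u))$, of degree at most $C\log(1/\kappa)$, with errors at most $\kappa^2$ in norm. Then $\|S_l\|\le C/\delta$. Define
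$$y_l(u)=\frac{\varphi_l(u)-T_l(u)}\kappa,\qquad H_l(u,y)=\frac{S_l(u)}\kappa\,R_l\big(u,T_l(u)+\kappa y_l\big).$$
The function $y_l(u)$ has norm at most $\kappa$, and $H_l(u,y(u))=0$. Both $R_l(u,T_l)$ and $\partial_yR_l(u,T_l)-\partial_yR_l(u,\varphi_l)$ have norm at most $C\kappa^2$. Expanding in the variable $y_l$ therefore gives the polynomial estimate
$$\|H_l-y_l\|\le C\kappa/\delta.\tag{13}$$
Passing to the coordinates $v$ of a dyadic box does not increase these norms.

Let $N$ be an integer of order $\log(1/\kappa)$ that bounds the degrees of all the polynomials in this step and the next. For *every* dyadic box $Q$ of volume at least $b\Lambda^{-1/2}$, form a certificate $A_Q$ on $Q$ from two parts:

- the blocks of Lemma 4.2, for $z=(v,y(v))$;
- the outer product with itself of the vector of monomials in $v$ of degree at most $N$.

Extend $A_Q$ by zero outside $Q$, and take the direct sum over all $Q$. Since $\varphi$ is injective on $I_1$, this defines a certificate on its core. It certifies any function that is certified on each box of *some* partition of $I_1$ into these boxes. Combine the different charts by Lemma 2.1(i).

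*Step 3.* **Exactness.** Let $Q$ be a box of the partition obtained from Step 1, so that $g=\sum_jh_j^2$ there. Write $f\preceq f'$ if $A_Q$ certifies $f'-f$ on $Q$. Let $\bar u$ be the nearest point to $u_0$ in the closure of $Q$. Denote its box coordinates by $\bar v$, and put $\bar z=(\bar v,\bar y)=(\bar v,y(\bar v))$.

The polynomial $\sum_l(y_l-\bar y_l)(y_l-\bar y_l-H_l)$ vanishes with its gradient at $\bar z$. By (13), its norm is at most $C\kappa/\delta$. On $Q$ it equals $|y-\bar y|^2$. For large $M$, Lemma 4.2 thus gives $|y-\bar y|^2\preceq\frac12|z-\bar z|^2$, or equivalently
$$|z-\bar z|^2\preceq2|v-\bar v|^2.\tag{14}$$

Truncate the Taylor series of $h_j$ and add an affine correction. This gives a polynomial $p_j(v)$, of degree at most $C\log(1/\kappa)$, with the same value and gradient as $h_j$ at $\bar v$ and with $\|h_j-p_j\|\le C\kappa$. The error $e=g-\sum_jp_j^2$ has norm at most $C\kappa$, and vanishes with its gradient at $\bar v$.

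Substituting $\varphi=T+\kappa y$ expresses $e(v)$ as $E(v,y(v))$, where
$$E(v,y)=e(v)-\kappa\langle c,y-y(v)\rangle$$
is a polynomial of norm at most $C\kappa$. By (13), we have $\partial_{y_l}H_l(\bar z)\ge1/2$ for large $M$. So there are multipliers $\mu_l$, with $|\mu_l|\le2\kappa$, for which the $y$-derivatives of $E-\sum_l\mu_lH_l$ vanish at $\bar z$. This polynomial still equals $e$ on the graph of $y(\cdot)$, so by the chain rule its $v$-derivatives vanish at $\bar z$ too. Lemma 4.2 and (14) yield
$$-e\preceq CN^2\kappa\,|v-\bar v|^2.\tag{15}$$

The function $|u-u_0|^2-|u-\bar u|^2$ is affine and nonnegative on $Q$, so it is a nonnegative combination of $1$ and the functions $1\pm v_i$. All half-widths of $Q$ are at least $\Lambda^{-1/2}/C$. Consequently,
$$t-\langle c,\var\varphi\rangle=\sum_jp_j^2+e+\theta|u-u_0|^2\succeq\Big(\frac\theta{C\Lambda}-CN^2\kappa\Big)|v-\bar v|^2.$$
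Since $\theta/\Lambda$ is at least a fixed power of $\delta$, the coefficient is positive for a large constant $M$. Thus $t-\langle c,\cdot\rangle$ is certified.

*Step 4.* **Size.** With $M$ fixed, $N\le CL$. Each $A_Q$ has size at most $CL^{2n}$, with blocks of order at most $CL^n$. The boxes have at most $CL^n$ shapes, and there are at most $C\Lambda^{1/2}\le C\varepsilon^{-1/2}L^n$ boxes of each shape. Multiplying by the number of charts gives the stated bound. □

Our first consequence is an approximation theorem, whose constant does not depend on the coefficients describing the set.

**Theorem 4.1 (Generic Approximation).** *Let $Z\subset\frac12B$ be a nonempty compact semialgebraic subset of $\mathbf R^n$. For all $\varepsilon$ and $\eta$, there is a certificate on $Z$ of size at most $C\varepsilon^{-1/2}\log^{5n}(1/(\varepsilon\eta))$, with blocks of order at most $C\log^n(1/(\varepsilon\eta))$, that certifies*
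$$\sigma_Z(c)+\eta-\langle c,\cdot\rangle$$
*with probability at least $1-\varepsilon$. The constant depends only on $n$ and the complexity of $Z$.*

**Proof.** Put $\eta'=\eta/(2+\sqrt n)$, and let $U\subset B$ be the open $\eta'$-neighborhood of $Z$. Its boundary lies in the zero set of a nonzero polynomial $P$ of bounded degree. Apply Proposition 3.1 with $\delta=(\varepsilon\eta)^M$. We choose the constant $M$ so that $\delta\le\min\{\varepsilon,\eta'/(16n)\}$, and so that $\{\rho<\delta\}$ has smaller volume than $\eta'B$.

Retain the charts whose cores meet $U$. Every point of $Z$ is within $\eta'$ of one of these cores. Since $P$ has no zeros along a chart, each retained chart satisfies $\varphi(I_4)\subset U$. Hence (12) holds with $t=\sigma_Z(c)+2\eta'$ and $u_0=0$. Now apply Proposition 4.1 and Lemma 2.1(ii). □

## 5. Main result.

We now combine exact certificates on the active manifolds with approximate certificates on the rest of the feasible region.

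**Theorem 5.1 (Generic Exactness).** *For every nonempty compact convex semialgebraic set $F\subset\mathbf R^n$, there is a constant $C$ such that, for each $\varepsilon\in(0,1/3]$, some bounded spectrahedral shadow $G\supset F$ has the following properties.*

(i) *Its size is at most $C\varepsilon^{-1/2}\log^{5n}(1/\varepsilon)$, and its matrix inequality is block diagonal, with blocks of order at most $C\log^n(1/\varepsilon)$.*

(ii) *With probability at least $1-\varepsilon$, the problems $\max_F\langle c,\cdot\rangle$ and $\max_G\langle c,\cdot\rangle$ have the same optimal value and the same unique optimal solution.*

*Notes:* The relaxation depends on $F$ and $\varepsilon$, but not on $c$. Property (ii) involves only the direction of $c$, so we could equally take $c$ to be standard Gaussian.

**Proof.** After a dilation, assume that $F\subset\frac14B$.

*Step 1.* **A compact set of generic objectives.** Let $\rho$ be the function given by Corollary 3.1 for $S=F$. For $c\in\Omega$, let $q(c)$ be the largest constant in $(0,1]$ for which Theorem 2.1(ii) holds. The function
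$$c\mapsto\min\{q(c),\rho(x_c)\}$$
is positive and semialgebraic. So there is a nonzero polynomial $p$ such that $\{p\ne0\}\subset\Omega$ and this function is continuous on $\{p\ne0\}$.

For small $\lambda>0$, define the compact sets
$$K_\lambda=\{c\in B:|p(c)|\ge\lambda\},\qquad K_\lambda'=\{c\in2B:|p(c)|\ge\lambda/2\}.$$
The minimum of our function on $K_\lambda'$ is positive and semialgebraic in $\lambda$. For the pair $K_\lambda,K_\lambda'$, inclusion (1) is a semialgebraic condition on $(\lambda,\tau)$. By Proposition 2.1, we can select semialgebraically a number $\tau(\lambda)\in(0,1/2]$ for which it holds. For small $\lambda$, both this number and the minimum exceed a fixed power of $\lambda$.

The standard sublevel estimate for polynomials bounds the probability of $B\setminus K_\lambda$ by a constant times a positive power of $\lambda$. We can therefore take $\lambda$, and then $\delta$, to be fixed large powers of $\varepsilon$, so that $K=K_\lambda$, $K'=K'_\lambda$, and $\tau=\tau(\lambda)$ satisfy (1) and
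$$\Pr(c\notin K)\le\varepsilon/3,\qquad\tau\ge\delta,\qquad\min\{q(c),\rho(x_c)\}\ge\delta\quad\text{for all }c\in K'.$$

*Step 2.* **The active manifolds.** By Corollary 3.1, the set $X(K')$ is covered by the cores of at most $C\log^n(1/\delta)$ algebraic $\delta$-charts $\varphi$ with $\varphi(I_4)\subset F$.

Given $c\in K$ and such a chart, let $u_0$ minimize $|\varphi(u)-x_c|$ over $I_4$. Quadratic decay and (3) give, for all $u\in I_4$,
$$s_c(\varphi(u))\ge\delta|\varphi(u)-x_c|^2\ge\frac\delta4|\varphi(u)-\varphi(u_0)|^2\ge\frac{\delta^3}C|u-u_0|^2.$$
A $\delta$-chart remains a chart for any smaller parameter. We can thus apply Proposition 4.1, with $\varepsilon/3$ in place of $\varepsilon$ and a fixed power of $\delta$ in place of $\delta$. We obtain a certificate on $X(K')$, obeying the bounds in (i), that certifies $s_c$ for all $c\in K$ outside a set of probability at most $\varepsilon/3$.

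*Step 3.* **The remainder.** The set
$$Z=F(K,\tau)+\tfrac\tau2B$$
lies in $\frac12B$, and its complexity is bounded independently of $\varepsilon$. If it is empty, there is nothing to do. Otherwise, for every $c\in K$,
$$\sigma_Z(c)\le\sigma_F(c)-\tau/2.$$
Apply Theorem 4.1 with $\eta=\tau/2$. Since $\tau$ is at least a fixed power of $\varepsilon$, we obtain a certificate on $Z$, obeying the bounds in (i), that certifies $s_c$ for all $c\in K$ outside a set of probability at most $\varepsilon/3$.

*Step 4.* **The relaxation.** By (1) and Lemma 2.1, these two certificates yield a certificate on $F$ that certifies $s_c$ with probability at least $1-\varepsilon$. Let $G$ be the resulting spectrahedral shadow, intersected with $[-1,1]^n$. It contains $F$, satisfies (i), and has $\sigma_G(c)=\sigma_F(c)$ with probability at least $1-\varepsilon$.

The finite convex function $\sigma_G$ is differentiable almost everywhere, so almost every objective has at most one maximizer over $G$. When the two optimal values agree, every maximizer over $F$ is also one over $G$. This proves (ii). □

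The average-case form of the Helton–Nie conjecture follows at once.

**Corollary 5.1 (Finite Expected Size).** *Every nonempty compact convex semialgebraic set $F$ has spectrahedral shadows $G_1\supset G_2\supset\dots\supset F$ with the following property. Almost every objective $c$ has a first exact relaxation in this sequence, and the size $r(c)$ of that relaxation satisfies*
$$\mathbf E\,r(c)^q<\infty\quad\text{for all }0<q<2.$$

**Proof.** Let $G_j$ be the intersection of the relaxations from Theorem 5.1 for $\varepsilon=4^{-1},\dots,4^{-j}$. It has size at most $C2^jj^{5n}$, and is exact with probability at least $1-4^{-j}$. The expectation is therefore at most $\sum_j4^{1-j}(C2^jj^{5n})^q$, which is finite. □

Convexity of the original problem is not essential.

**Corollary 5.2 (Polynomial Optimization).** *Fix a nonempty compact semialgebraic set $S\subset\mathbf R^m$ and a degree $d\ge1$. There is a hierarchy of semidefinite relaxations, depending only on $S$ and $d$, with the following property. For a polynomial $f$ of degree at most $d$ with independent standard Gaussian coefficients, almost surely some level returns both $\max_Sf$ and the unique maximizer, and the first such level has finite expected size.*

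**Proof.** Let $\nu(x)$ be the vector of monomials of degrees $1$ to $d$, and apply Corollary 5.1 to $F=\operatorname{conv}\nu(S)$. Up to a constant, $f$ is a linear function of $\nu$. A unique maximizer over $F$ is an extreme point, and so equals $\nu(x)$ for the unique maximizer $x$ of $f$ over $S$. □

Polarity gives a geometric version, in which the approximating set shares almost all of the true boundary.

**Corollary 5.3 (Inner Approximation).** *Let $S\subset\mathbf R^n$ be a compact convex semialgebraic set with nonempty interior. For each $\varepsilon\in(0,1/3]$, it contains a spectrahedral shadow of size at most $C\varepsilon^{-1/2}\log^{5n}(1/\varepsilon)$ that includes all but a fraction $\varepsilon$ of its boundary, measured by surface area. The constant depends on $S$.*

**Proof.** Assume that $0\in\operatorname{int}S$, and take the certificate from Step 4 above for the polar set $F=S^\circ$. The vectors $c$ for which $1-\langle c,\cdot\rangle$ is certified form a spectrahedral shadow of the same size, contained in $S$. It contains the boundary point $c/\sigma_F(c)$ whenever $c\ne0$ and $s_c$ is certified. Radial projection from the unit sphere to the boundary of $S$ is Lipschitz, so the omitted area is at most $C\varepsilon$. Rescaling $\varepsilon$ completes the proof. □

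Two features of Theorem 5.1 cannot be removed. First, no single relaxation need be exact almost everywhere. As noted in the Introduction, a bounded one would equal $F$, and Scheiderer [19] exhibits compact convex semialgebraic sets that are not spectrahedral shadows.

Second, tameness cannot replace semialgebraicity. Consider the unit ball of the $\ell_p$ norm in the plane, for irrational $p>1$. For $t>0$, its support function at $(1,t)$ is $(1+t^q)^{1/q}$, where $q=p/(p-1)$. This function is analytic, and its expansion at zero shows that it is not algebraic. The support function of a spectrahedral shadow is semialgebraic, so the two can agree only on a null set of directions. For this set, every semidefinite relaxation is inexact for almost every objective.
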